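# The Dimension Threshold of BIC Variable Selection for Gaussian Mixtures with a Common Variance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract:** The BIC criteria that select variables in model-based clustering are known to be consistent when the number $Q$ of variables is fixed. This article studies how fast $Q$ may grow with the sample size $n$, assuming $n-Q\to\infty$. The mixtures have a common variance matrix, and discarded variables are regressed on all selected ones. The criterion is maximized exactly over all subsets and a bounded range of cluster numbers. The relevant variables follow a fixed mixture, and none is nearly determined by the other variables. With at least four true clusters, the relevant variables and the number of clusters are recovered until
$$n-Q=\frac{n\ln 4}{\ln n-\ln\ln n+2\nu-1+\ln\ln 4+o(1)},$$
where $\nu$ is the negentropy of the true mixture. Beyond this point almost every variable is selected, and the estimated partition is asymptotically independent of the true one. The obstruction is a random number partitioning problem hidden in the irrelevant variables.

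**Key-words:** Model-based clustering, Variable selection, BIC, High dimension, Number partitioning

## 1 Introduction

A clustering structure is often carried by a few of the recorded variables. To find them, Raftery and Dean (2006) fit a Gaussian mixture to a subset $S$, regress the other variables on $S$, and compare subsets with BIC. Maugis, Celeux and Martin-Magniette (2007) also select a set $J\subseteq S$ of regressors, and prove that the resulting criterion is consistent. Their theorem assumes a fixed number $Q$ of variables, a known number of clusters, and estimates lying in a compact set. Since variable selection matters most when $Q$ is large, it is natural to ask where consistency ends.

Three lines of work bear on this question. The first concerns penalized likelihood. Consistency was extended to richer variable roles by Maugis *et al.* (2009), and was proved for the number of components by Keribin (2000) and Gassiat and van Handel (2013), all in fixed dimension. Maugis and Michel (2011) give non-asymptotic risk bounds for penalties known up to constants.

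The second line concerns high-dimensional mixtures with unknown variance. Verzelen and Arias-Castro (2017) and Cai *et al.* (2019) study procedures designed for sparsity, and Bui (2026) gives minimax estimation rates. For two symmetric, increasingly separated clusters, Davis *et al.* (2021) show that the classification likelihood attains the optimal error when $Q\ln n=o(n)$.

The third line concerns spurious structure, already noticed by Day (1969). Bickel *et al.* (2018) and Montanari and Zhou (2022) show that pure noise has non-Gaussian projections when $Q$ is proportional to $n$. To our knowledge, no earlier result locates the dimension at which such projections defeat the selection criterion.

In this paper, that dimension is computed for mixtures with free proportions and a common variance matrix, with $J=S$. This is the form $[p_kLC]$ retained in the transcriptome study of Maugis *et al.* (2007). The number of clusters is unknown but bounded, and the estimates are unconstrained. Under the assumptions of Section 3, and with at least four true clusters, the criterion remains consistent up to $Q\approx n-n\ln4/\ln n$, although it searches all $2^Q$ subsets. It then breaks down within a window of $o(n/\ln^2n)$ variables. The same breakdown occurs with two or three true clusters, but there we prove exact recovery only in a smaller range.

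Section 2 relates the mixture likelihood to Wilks' determinant. The theorems are given in Section 3. They follow from the study of small models in Section 4 and of large models in Section 5. Section 6 discusses their scope, and three appendices contain the lemmas.

## 2 Gaussian mixtures and Wilks' determinant

Consider observations $\mathbf y_1,\dots,\mathbf y_n\in\mathbb R^Q$, a set $S$ of $q$ variables, and a number of clusters $K\le n-q$. Throughout, $d=K-1$.

Let $T_K(S)$ be twice the log-ratio of two maximized likelihoods of $\mathbf y^S$: that of a $K$-component mixture with a common variance matrix, and that of a single Gaussian distribution. Let $H_S\subset\mathbf 1^\perp\subset\mathbb R^n$ be the span of the centred columns of $\mathbf y^S$, with projector $P_S$. By affine invariance, the data can be replaced by the rows $\tilde y_i$ of a matrix $\tilde Y_S$ whose columns are an orthogonal basis of $H_S$ and have norm $\sqrt n$. Note that $|\tilde y_i|\le\sqrt n$.

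A labelling $z\in\{1,\dots,K\}^n$ has class sizes $n_k\ge0$, proportions $p_k(z)=n_k/n$ and class means $m_k(z)$. Let the columns of $E_z$ be an orthonormal basis of the centred vectors that are constant on classes. The within-class variance matrix of the $\tilde y_i$ is at most $I$, and its determinant is
$$\Lambda_S(z)=\det\big(E_z'(I-P_S)E_z\big),$$
which is almost surely positive. The maximized complete likelihood of $z$, divided by the maximized Gaussian likelihood, is (Scott and Symons, 1971)
$$W_S(z)=\pi(z)\,\Lambda_S(z)^{-n/2},\qquad \pi(z)=\prod_k(n_k/n)^{n_k}\ge K^{-n}.$$

A *standardized parameter* is $\theta=(p_k,m_k)_{k\le K}$ with $\sum_k p_km_k=0$ and $\Sigma_\theta=I-\sum_k p_km_km_k'\succ0$. With $\phi$ the standard Gaussian density, put
$$f_\theta=\sum_kp_k\,\phi(\cdot\,|\,m_k,\Sigma_\theta),\qquad \ell_S(\theta)=\sum_i\ln\frac{f_\theta}{\phi}(\tilde y_i).$$
The ratio $f_\theta/\phi$ depends only on the projection onto the span of the $m_k$.

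An EM step from posterior probabilities $\tau_{ik}$ yields the standardized parameter defined by
$$p_k(1,m_k)=\frac1n\sum_i\tau_{ik}(1,\tilde y_i).\tag{1}$$
It satisfies
$$|m_k|\le\sqrt n,\qquad \Sigma_\theta\succeq\min_z\Lambda_S(z)\,I,\tag{2}$$
because $\Sigma_\theta$ dominates the expected within-class variance of a labelling drawn from $\tau$. Hence the maximum likelihood is attained, zero proportions being allowed, and $T_K(S)=2\max_\theta\ell_S(\theta)$. A maximizer satisfies (1) and (2) with its own posterior probabilities. For every $z$,
$$e^{T_K(S)/2}\prod_i\tau_{iz_i}\le W_S(z)\le e^{T_K(S)/2}.\tag{3}$$
In particular, $e^{T_K(S)/2}\le\sum_zW_S(z)$. Both $T_K(S)$ and $W_S(z)$ are nondecreasing in $S$.

## 3 The threshold of the selection criterion

The criterion is $\mathrm{BIC}_{\rm clust}(\mathbf y^S|K)+\mathrm{BIC}_{\rm reg}(\mathbf y^{S^c}|\mathbf y^S)$, where the regression has an unrestricted variance matrix. The maximized Gaussian likelihood of $\mathbf y$ factorizes into a part for $\mathbf y^S$ and a regression part. So, up to a term free of $(K,S)$, the criterion equals
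$$\operatorname{crit}(K,S)=T_K(S)-(K-1)(|S|+1)\ln n.$$
Let $(\hat K,\hat S)$ be any maximizer over $2\le K\le K_{\max}$ and $S\ne\emptyset$, with $K_{\max}$ fixed. Let $\hat z$ be the associated maximum a posteriori labelling.

The number $Q$ may depend on $n$, and we suppose throughout that
$$r=n-Q\longrightarrow\infty.$$
Two assumptions are made on the i.i.d. sample and its true labels $z^0$.

**(A1)** The variables in $S_0=\{1,\dots,s\}$ follow a fixed mixture $\sum_{l\le K_0}p^0_l\,\mathcal N(\mu_l,\Sigma)$, with positive proportions, distinct means and $2\le K_0\le K_{\max}$. For each $j\in S_0$, some vector $\Sigma^{-1}(\mu_k-\mu_l)$ has a nonzero $j$th coordinate. The other variables are an affine function of $\mathbf y^{S_0}$ plus a nondegenerate Gaussian error independent of $(\mathbf y^{S_0},z^0)$. This regression may depend on $n$.

**(A2)** For $j\in S_0$, the variance of variable $j$ given the label and all other variables is at least a constant $a>0$.

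Assumption (A2) holds in particular under the bounds on the true parameter in hypothesis (H2) of Maugis *et al.* (2007), if these bounds do not depend on $Q$.

Let $\nu>0$ be the Kullback–Leibler divergence of the mixture in (A1) from the Gaussian distribution with the same mean and variance. Put
$$u_n=\frac{n\ln4}{n-Q}-\ln n+\ln\ln n,\qquad u^\star=2\nu-1+\ln\ln4.$$
We write "w.h.p." for "with probability tending to one". Positive constants $c,C$ may change from line to line and do not depend on $n$, $Q$ or $S$.

**Theorem 1.** *Assume (A1), (A2) and $\limsup u_n<u^\star$. Then w.h.p. $\hat K\ge K_0$, $\hat S\supseteq S_0$ and $|\hat S|\le Cn^{2/3}$. If moreover $K_0\ge4$, or $Q\le n^{(K_0-1)/2-\varepsilon}$ for some $\varepsilon>0$, then*
$$P\big((\hat K,\hat S)=(K_0,S_0)\big)\longrightarrow1.$$

**Theorem 2.** *Assume (A1), (A2) and $\liminf u_n>u^\star$. Then:*

1. *w.h.p. $|\hat S|\ge n-Cn/\ln n$;*
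2. *$\max_{k,l}\big|n^{-1}\operatorname{card}\{i:\hat z_i=k,\ z^0_i=l\}-p^0_l/\hat K\big|\to0$ in probability;*
3. *if $r\ln n/n\to\beta$ and $K\mapsto2\ln K-\beta(K-1)$ has a unique maximizer on $\{2,\dots,K_{\max}\}$, then w.h.p. $\hat K$ is this maximizer.*

Thus, beyond the threshold, $\hat K$ no longer reflects the true number of clusters. For $2\le k\le K_{\max}$, it equals $k$ whenever $2\ln\frac{k+1}k<\beta<2\ln\frac k{k-1}$.

*Proof of Theorems 1 and 2.* Let $M=8\ln(2K_{\max})$. Call $S$ *small* if $|S\cup S_0|\le n/2$, *saturated* if $|S\cup S_0|\ge n-Mn/\ln n$, and *intermediate* otherwise. Define
$$\Psi_K(r)=2\Big(\frac nr-1\Big)\ln K+d\ln\frac{en}r-d\Big(1-\frac rn\Big)\ln n,$$
and let $e_n$ stand for deterministic sequences of the form $o(1)+O(n^{3/4}/r+n/r^2)$. Propositions 1 to 3, proved in the next two sections, show that w.h.p.:

- the best small model has criterion $2n\nu+o(n)$ and satisfies the conclusions of Theorem 1;
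- intermediate models have a negative criterion;
- saturated models have criterion at most $n(\Psi_K(r)+e_n)$;
- the model with all variables has criterion at least $n(\Psi_K(r)-e_n)$, provided $\limsup r\ln n/n\le3\ln K/d$.

Passing to subsequences, assume $r\ln n/n\to\beta\in[0,\infty]$. If $\beta<\infty$, then
$$\frac rn\Psi_K(r)\to2\ln K-\beta d,\qquad e_n=o(n/r).\tag{4}$$
If $\beta=\ln4$, then $e_n=o(1)$ and
$$\Psi_2(r)=u_n+1-\ln\ln4+o(1)=2\nu+u_n-u^\star+o(1).\tag{5}$$

**Case $\limsup u_n<u^\star$.** Here $\beta\ge\ln4$. If $\beta=\infty$, there is no saturated set. Otherwise, since $\ln K/(K-1)$ is strictly decreasing, (4) gives $\Psi_K(r)+e_n\to-\infty$ unless $(K,\beta)=(2,\ln4)$. In that last case, (5) gives $\limsup(\Psi_2(r)+e_n)<2\nu$. So w.h.p. the maximizer is small, which proves Theorem 1.

**Case $\liminf u_n>u^\star$.** Here $\beta\le\ln4$. Let $K^*$ maximize $\Psi_K(r)$; it is constant along a further subsequence. By (4) and (5),
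$$\liminf(\Psi_{K^*}(r)-e_n)>2\nu\qquad\text{and}\qquad\beta\le\frac{2\ln K^*}{K^*-1}.$$
Hence the model with $K^*$ clusters and all variables beats every small or intermediate model. This proves the first claim, and it gives
$$\Psi_{K^*}(r)-e_n\le n^{-1}\operatorname{crit}(\hat K,\hat S)\le\Psi_{\hat K}(r)+e_n.$$
Multiplying by $r/n$ proves the third claim. Finally $\prod_i\tau_{i\hat z_i}\ge\hat K^{-n}$, so (3) gives
$$2\ln W_{\hat S}(\hat z)-(\hat K-1)(|\hat S|+1)\ln n\ge n\big(\Psi_{\hat K}(r)-o(n/r)\big).$$
By Proposition 2(c), for every fixed $\varepsilon>0$, the labelling $\hat z$ is w.h.p. $\varepsilon$-neutral in the sense of Section 5. This implies the second claim. □

## 4 Small models

Let $x_i$ be an affine image of $\mathbf y_i^{S_0}$ with population mean $0$ and variance $I$. Its density is $f_{\theta^0}$ for a standardized parameter $\theta^0=(p_l^0,m_l^0)$. For $S\supseteq S_0$, we build $\tilde Y_S$ by the Gram–Schmidt process, starting with the centred columns of $x$, and we pad the $m_l^0$ with zeros. Then $\tilde L=\ell_S(\theta^0)$ does not depend on $S$.

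Let $P_0$ be the law of the data when the $x_i$ are standard Gaussian and the regression is unchanged. Under $P_0$, the matrix $\tilde Y_S/\sqrt n$ is a uniformly distributed orthonormal frame in $\mathbf 1^\perp$. Moreover
$$\frac{dP}{dP_0}=e^L,\qquad L=\sum_i\ln\frac{f_{\theta^0}}\phi(x_i)=n\nu+o_P(n).$$

We also have $\tilde L-L=O_P(1)$. Indeed, $\tilde L$ is the value of $(A,b)\mapsto\sum_i\ln(f_{\theta^0}/\phi)(Ax_i+b)$ at a point within $O_P(n^{-1/2})$ of $(I,0)$. The gradient at $(I,0)$ is a sum of i.i.d. terms, which are centred by integration by parts. The Hessian is uniformly $O_P(n)$.

Together with Lemma 1, this shows that for some $c_0>0$ the event
$$\mathcal G=\big\{|\tilde L-L|\le\ln\ln n,\ \text{ and }\Lambda_S(z)\ge c_0\text{ for all small }S\text{ and all }z\big\}$$
holds w.h.p.

Put $\kappa=1/(2K_{\max})$. A family $(p_k,m_k)_{k\le K}$ is called *$\delta$-matched* if there are disjoint sets of components $I_1,\dots,I_{K_0}$ such that
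$$\Big|\sum_{k\in I_l}p_k(1,m_k)-p_l^0(1,m_l^0)\Big|\le\delta\ \text{ for all }l,\qquad \min_l p_k|m_k-m_l^0|\le\delta^\kappa\ \text{ for all }k.$$
For small $\delta$, this forces $K\ge K_0$.

**Proposition 1.** *Under (A1) and (A2), let $(\tilde K,\tilde S)$ maximize the criterion among small sets. Then $\operatorname{crit}(\tilde K,\tilde S)=2n\nu+o_P(n)$, and the conclusions of Theorem 1 hold for $(\tilde K,\tilde S)$ with no condition on $u_n$.*

*Proof.* On $\mathcal G$,
$$\operatorname{crit}(K_0,S_0)\ge2L-2\ln\ln n-(K_0-1)(s+1)\ln n.\tag{6}$$
For any event $\mathcal A$ determined by the data, the change of measure gives
$$P\big(\mathcal A,\ T_K(S)/2\ge L+v\big)\le e^{-v}\,\mathbb E_0\big[e^{T_K(S)/2}\mathbf 1_{\mathcal A}\big].\tag{7}$$

*Size of the selected set.* There are at most $(en/q)^q$ sets of size $q$. By (7), Lemma 2(a) and a union bound, w.h.p. every $K$ and every small $S\supseteq S_0$ satisfy
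$$\operatorname{crit}(K,S)\le2L-dq\ln q+2q\ln\frac nq+Cq+4\ln n\le2L+q\ln\frac{Cn^2}{q^3}+4\ln n.$$
Put $S'=\tilde S\cup S_0$ and $q=|S'|$. By monotonicity, $\operatorname{crit}(\tilde K,\tilde S)\le\operatorname{crit}(\tilde K,S')+C\ln n$. Comparing with (6) gives $q\le Cn^{2/3}$ and $\operatorname{crit}(\tilde K,\tilde S)=2L+O(n^{2/3})$.

*No cluster and no relevant variable is missed.* Write $\tilde Y_{\tilde S}=\tilde Y_{S'}U$ with $U'U=I$. Mapping the means of the estimate on $\tilde S$ by $U$ gives a standardized parameter $\theta$ on $\mathbb R^q$. By (2) and (6), it satisfies $\Sigma_\theta\succeq c_0I$ and $\ell_{S'}(\theta)\ge L-C\ln n$. Lemmas 3 and 4 show that $\theta$ is $\delta$-matched with
$$\delta=C(q\ln n/n)^{1/2}\le n^{-1/7}.\tag{8}$$
Thus $\tilde K\ge K_0$, and each $m_l^0$ is within $C\delta$ of the range of $U$. Equivalently, $\tilde Y_{S'}m_l^0$ is within $C\delta\sqrt n$ of $H_{\tilde S}$.

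This vector is a combination of the centred columns of $\mathbf y^{S_0}$. Its coefficients converge in probability to $V^{-1}(\mu_l-\bar\mu)$, where $\bar\mu$ and $V$ are the mean and variance of the true mixture. These limits span the same space as the vectors $\Sigma^{-1}(\mu_k-\mu_l)$, because the range of $V-\Sigma$ is spanned by the $\mu_k-\mu_l$. So if some $j\in S_0$ is not in $\tilde S$, then by (A1) the centred column $j$ is within $C\delta\sqrt n$ of $H_{S'\setminus\{j\}}$.

For fixed $S'$ and $j$, condition on $z^0$ and on the other columns in $S'$. By (A2), the square of this distance stochastically dominates $a\chi^2_{n-q}$. It therefore exceeds $an/4$, except with probability $e^{-cn}$. There are $e^{o(n)}$ pairs $(S',j)$ with $q\le Cn^{2/3}$, so w.h.p. $\tilde S\supseteq S_0$.

*Nothing is added.* Fix $K\ge K_0$ and $S\supseteq S_0$ with $q=s+t\le Cn^{2/3}$. If $\operatorname{crit}(K,S)\ge\operatorname{crit}(K_0,S_0)$ and $\mathcal G$ holds, then (6) gives
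$$T_K(S)/2-L\ge\tfrac12\big[(K-K_0)(q+1)+(K_0-1)t\big]\ln n-\ln\ln n.$$
By (7) and Lemma 2(b), the probability that this happens with a $\delta$-matched estimate is at most
$$(\ln n)^{Cq}\,n^{-(K_0-1)t/2-(K-K_0)\kappa/14}.$$
There are at most $Q^t$ such sets. Under either additional hypothesis of Theorem 1, we have $Qn^{-(K_0-1)/2}\le n^{-\varepsilon}$ for some $\varepsilon>0$. Hence the sum over $(K,t)\ne(K_0,0)$ tends to zero. □

## 5 Large models

A labelling $z$ is called *$\varepsilon$-neutral* if
$$\Big|\sum_i\big(\mathbf 1\{z_i=k\}-1/K\big)v_i\Big|\le\varepsilon n$$
for every $k$, whenever $v$ is the vector $\mathbf 1$, a column of $\tilde Y_{S_0}$, or the indicator of a true class. These vectors satisfy $|v|^2\le n$. By Hoeffding's inequality, at most $CK^ne^{-2\varepsilon^2n}$ labellings are not $\varepsilon$-neutral.

**Proposition 2.** *Assume (A1) and fix $\varepsilon\in(0,1/2)$. W.h.p., for all $2\le K\le K_{\max}$:*

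*(a) $\operatorname{crit}(K,S)<0$ for every intermediate $S$;*

*(b) $\operatorname{crit}(K,S)\le n(\Psi_K(r)+e_n)$ for every saturated $S$;*

*(c) $2\ln W_S(z)-d(|S|+1)\ln n\le n(\Psi_K(r)-\varepsilon^2n/r)$ for every saturated $S$ and every $z$ that is not $\varepsilon$-neutral.*

*Proof.* Adding $S_0$ to $S$ cannot decrease $T_K$ or $W_S$, and it changes the penalty by $O(\ln n)$. So assume $S\supseteq S_0$. Put
$$u=Q-q,\qquad\rho_0=r-K,\qquad\rho=n-q-K=\rho_0+u,\qquad\gamma=\rho/n.$$

We use a fractional moment. Let $\mathcal Z$ be a set of labellings determined by $(x,z^0)$. Since $\gamma\le1$,
$$\Big(\sum_{z\in\mathcal Z}W_S(z)\Big)^\gamma\le\sum_{z\in\mathcal Z}W_{S_0}(z)^\gamma\Big(\frac{\Lambda_S(z)}{\Lambda_{S_0}(z)}\Big)^{-\rho/2}.$$
Lemma 1, Markov's inequality and a union bound show that w.h.p., for all $S\supseteq S_0$,
$$\frac2n\ln\sum_{z\in\mathcal Z}W_S(z)\le d\ln\frac{en}\rho+\frac2\rho\Big[\ln\sum_{z\in\mathcal Z}W_{S_0}(z)^\gamma+\ln\binom nu+3\ln n\Big].\tag{9}$$
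On $\mathcal G$, each $W_{S_0}(z)^\gamma$ is at most $e^{C\rho}$. When $\mathcal Z$ contains all labellings, the left side of (9) is at least $T_K(S)/n$.

(a) Here $n/\rho\le(1+o(1))\ln n/M$, so
$$\frac{T_K(S)}n\le d\ln\frac{en}\rho+\frac{2n}\rho\big(\ln(2K)+o(1)\big)+C\le\big(\tfrac14+o(1)\big)\ln n.$$
The penalty is at least $\frac12n\ln n$.

(b) Now $r$ and $\rho$ are at most $Mn/\ln n$. Take $\varepsilon_n=(\ln n)^{-1/3}$. An $\varepsilon_n$-neutral labelling satisfies $W_{S_0}(z)\le K^{-n}e^{C\varepsilon_nn}$. The other labellings contribute at most $CK^ne^{-2\varepsilon_n^2n+C\rho}\le K^{n-\rho}$ to the sum on the right of (9). This sum is therefore at most $2K^{n-\rho}e^{C\varepsilon_n\rho}$, and
$$n^{-1}\operatorname{crit}(K,S)\le\Psi_K(\rho)+\frac{2u}\rho\ln\frac{en}u+e_n,$$
where the middle term is zero if $u=0$. Since $\ln n/n\le M/\rho$,
$$\Psi_K(\rho)-\Psi_K(\rho_0)\le-\frac{2un\ln K}{\rho\rho_0}+\frac{dMu}\rho.$$
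With $u_0=Cn2^{-n/\rho_0}$, it follows that
$$\Psi_K(\rho)+\frac{2u}\rho\ln\frac{en}u-\Psi_K(\rho_0)\le\frac{2u}\rho\ln\frac{u_0}u\le\frac{2u_0}{\rho_0}\longrightarrow0.$$
Finally, $\Psi_K(\rho_0)=\Psi_K(r)+e_n$.

(c) Apply (9) to the labellings that are not $\varepsilon$-neutral. We have $\ln\binom nu=o(n)$ and $\rho\ge r-K$, so the right side is at most $(2n/r)(\ln K-2\varepsilon^2+o(1))$. The penalty divided by $n$ is $d\ln n-O(1)$, and $\Psi_K(r)=(2n/r)(\ln K+o(1))-d\ln n$. The claim follows. □

The next proposition shows that the irrelevant variables alone attain the bound (b).

**Proposition 3.** *Assume (A1) and $\limsup r\ln n/n\le3\ln K/d$. Then w.h.p.*
$$\operatorname{crit}(K,\{1,\dots,Q\})\ge n(\Psi_K(r)-e_n).$$

*Proof.* The centred columns of the regression errors span a subspace of $H_{\{1,\dots,Q\}}$. Its orthogonal complement in $\mathbf 1^\perp$ is uniformly distributed and has dimension $\bar r=r+s-1$. Represent this complement as the row space of $A\Pi$, where $A$ is an $\bar r\times n$ standard Gaussian matrix and $\Pi$ is the centring projector. For $z$ with $K$ nonempty classes,
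$$\Lambda_{\{1,\dots,Q\}}(z)\le\det\big(E_z'A'(A\Pi A')^{-1}AE_z\big)\le\Big(\frac{\|AE_z\|_F^2}{d\,\lambda_{\min}(A\Pi A')}\Big)^d.$$
Since $\bar r=o(n)$, the Wishart matrix $A\Pi A'$ has smallest eigenvalue $n(1-o_P(1))$. By Lemma 5, w.h.p. some $z$ satisfies
$$-\ln\Lambda_{\{1,\dots,Q\}}(z)\ge\frac{2n\ln K}{\bar r}+d\ln\frac{en}{\bar r}-\frac{dn^{3/4}}{\bar r}-o(1).$$
Replacing $\bar r$ by $r$ costs $e_n$. Inequality (3) and $\pi(z)\ge K^{-n}$ conclude the proof. □

## 6 Discussion

For the form $[p_kLC]$ with $J=S$ and $K_0\ge4$, consistency needs neither a fixed dimension, nor a known number of clusters, nor a compact parameter set. Theorem 2 shows that the range of dimensions in Theorem 1 cannot be enlarged. The strength of the true clustering affects the threshold only through the bounded term $2\nu$.

If $K$ is fixed at $K_0\ge4$, as in the theorem of Maugis *et al.* (2007), the three propositions and (4) give the critical value $2\ln K_0/(K_0-1)$ for $\beta$. The negative result also applies when $J$ is selected and the true set of regressors is $S_0$. Indeed, the model with all variables still competes and still beats the true one. No positive result is claimed when $J$ is selected.

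The threshold belongs to the criterion rather than to the statistical problem. By Proposition 1, restricting the search to $|S|\le n/3$ restores consistency for $K_0\ge4$ whenever $n-Q\to\infty$.

Two questions are left open. For $K_0\in\{2,3\}$, the exact range in which $\hat S=S_0$ is not determined here. Also, the theorems concern exact maximizers, and EM or stepwise searches need not find the spurious partition.

## Appendices

## A Two integrals of Wilks' determinant

**Lemma 1.** *Let $S\supseteq S_0$, $\rho=n-q-K$ and $z\in\{1,\dots,K\}^n$. Both*
$$\mathbb E\big[(\Lambda_S(z)/\Lambda_{S_0}(z))^{-\rho/2}\,\big|\,x,z^0\big]\qquad\text{and}\qquad\mathbb E_0\big[\Lambda_S(z)^{-\rho/2}\big]$$
*are at most $C(en/\rho)^{d\rho/2}$. Moreover, for some $c_0>0$, w.h.p. $\Lambda_S(z)\ge c_0$ for all small $S$ and all $z$.*

*Proof.* Given $(x,z^0)$, the complement of $H_{S_0}$ in $H_S$ is uniformly distributed in the complement of $H_{S_0}$ in $\mathbf 1^\perp$. So the ratio has Wilks' distribution (Anderson, 2003, Section 8.4). If $z$ has $d_z+1$ nonempty classes, it is a product of independent $\mathrm{Beta}(a_j,b)$ variables, $1\le j\le d_z$, with $a_j=(n-q-j)/2$ and $b=(q-s)/2$. The same holds for $\Lambda_S(z)$ under $P_0$, with $b=q/2$.

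Since $1/2\le a_j-\rho/2\le K/2$, the moment of order $-\rho/2$ of each factor is
$$\frac{\Gamma(a_j-\rho/2)\,\Gamma(a_j+b)}{\Gamma(a_j)\,\Gamma(a_j+b-\rho/2)}\le\frac{C(n/2)^{\rho/2}}{\Gamma((\rho+1)/2)}\le C\Big(\frac{en}\rho\Big)^{\rho/2}.$$

For the last claim, it suffices to consider $S\supseteq S_0$ and $K=K_{\max}$. Then $\rho\ge n/3$, so $P_0(\Lambda_S(z)<c_0)\le C^nc_0^{n/6}$. There are at most $(2K)^n$ pairs $(S,z)$, and w.h.p. $dP/dP_0\le e^{(\nu+1)n}$. A small enough $c_0$ gives the result. □

The next bound is a localized form of the normalizing sum of Shtarkov (1987), computed on the complete data.

**Lemma 2.** *Let $S\supseteq S_0$ be small.*

*(a) $\mathbb E_0[e^{T_K(S)/2}\mathbf 1_{\mathcal G}]\le C^qn^{d/2}(n/q)^{dq/2}$.*

*(b) Let $\delta$ be as in (8), and let $\mathcal M$ be the event that some maximizer of $\ell_S$ is $\delta$-matched. Then*
$$\mathbb E_0\big[e^{T_K(S)/2}\mathbf 1_{\mathcal G\cap\mathcal M}\big]\le(\ln n)^{Cq}\,n^{(K-K_0)[(q+1)/2-\kappa/14]}.$$

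*Proof.* Fix $z$ with $d_z+1$ nonempty classes. Under $P_0$, the matrix $B=E_z'\tilde Y_S/\sqrt n$ is a $d_z\times q$ block of a uniform orthogonal matrix of order $n-1$, and $\Lambda_S(z)=\det(I-BB')$. Its density (Eaton, 1989, Chapter 7) is
$$\pi^{-d_zq/2}\prod_{j=1}^{d_z}\frac{\Gamma((n-j)/2)}{\Gamma((n-q-j)/2)}\ \det(I-BB')^{(n-q-d_z-2)/2}.$$
Where $\Lambda_S(z)\ge c_0$, this density times $\Lambda_S(z)^{-n/2}$ is at most $C^qn^{d_zq/2}$.

Omit one class with $n_k\ge cn$. The vectors $b_k=\sqrt{p_k(z)}\,m_k(z)$ of the other nonempty classes lie in the unit ball of $\mathbb R^q$. They are linear coordinates for $B$, with Jacobian between $C^{-q}$ and $C^q$. By Stirling's formula, the sum of $\pi(z)$ over labellings with given sizes is at most $C\prod_k(n_k\vee1)^{-1/2}$, where the product excludes the omitted class.

A ball of radius $\varrho$ has volume at most $(C\varrho^2/q)^{q/2}$. Therefore, in a sum of terms $\mathbb E_0[W_S(z)\mathbf 1_{\mathcal G}]$, a non-omitted class whose $b_k$ is confined to boundedly many balls of radius $\varrho$ contributes a factor at most
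$$\sum_{\text{allowed }n_k}(n_k\vee1)^{-1/2}\ \big(Cn\varrho^2/q\big)^{q/2}.\tag{10}$$
All radii below satisfy $n\varrho^2\ge q$, so (10) also covers empty classes.

(a) Use $e^{T_K(S)/2}\le\sum_zW_S(z)$, omit the largest class, and take $\varrho=1$.

(b) Draw the $z_i$ independently from the posterior probabilities of the matched maximizer. By (1), the vector $(p_k(z)(1,m_k(z)))_k$ has the estimate as its mean. Its total variance is at most $n^{-2}\sum_i(1+|\tilde y_i|^2)=(q+1)/n$. So $z$ is $C\delta$-matched with probability at least $1/2$, and (3) gives
$$e^{T_K(S)/2}\mathbf 1_{\mathcal M}\le2\sum_zW_S(z)\,\mathbf 1\{z\text{ is }C\delta\text{-matched}\}.$$

Fix the sets $I_l$ and, in each, a largest class, called its leader. There are boundedly many choices, and leaders have $n_k\ge cn$. Omit the leader of $I_1$.

Each of the $K-K_0$ classes that are not leaders has either $n_k\le\delta^\kappa n$, or $b_k$ within $C\delta^{\kappa/2}$ of one of the points $\sqrt{p_k(z)}\,m_l^0$. Its factor (10) is at most
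$$C^qn^{(q+1)/2}\delta^{\kappa/2}\le C^qn^{(q+1)/2-\kappa/14}.$$
Given these classes, each remaining leader has at most $C\delta n$ possible sizes, and its $b_k$ lies in a ball of radius $C\delta$. Its factor is at most $C\delta\sqrt n\,(Cn\delta^2/q)^{q/2}\le(\ln n)^{Cq}$. □

## B Mixtures close to the true one

The first lemma adapts the Hellinger argument of Wong and Shen (1995) to standardized data.

**Lemma 3.** *For every $C_1$ there is $C$ such that w.h.p. the following holds. For every small $S\supseteq S_0$ and every standardized $\theta$ with $K\le K_{\max}$, $\Sigma_\theta\succeq c_0I$ and $\max_k|m_k|\le\sqrt n$,*
$$\ell_S(\theta)\ge L-C_1\ln n\quad\Longrightarrow\quad\|f_\theta-f_{\theta^0}\|_1^2\le Cq\ln n/n.$$

*Proof.* Take an $n^{-20}$-net of these parameters, of size $n^{Cq}$. At each net point, keep the means and the variance matrix, add $n^{-20}$ to each proportion, and renormalize. Every $\theta$ then has a net density $f$ with $\|f-f_\theta\|_1\le1/n$ and $f_\theta\le e^{1/n}f$ on the ball of radius $\sqrt n$.

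Fix $S$ and $f$, and put $\psi=\sqrt{ff_{\theta^0}}/\phi$. If $\mathcal G$ holds and some $\theta$ attached to $f$ satisfies the premise, then $e^L\le n^C\prod_i\psi(\tilde y_i)$. This event therefore has probability at most $n^C\,\mathbb E_0\prod_i\psi(\tilde y_i)$.

The function $\psi$ depends on a projection of dimension $k\le2K_{\max}$. Under $P_0$, the projected data are distributed as the Gram–Schmidt standardization $\tilde G$ of an $n\times k$ standard Gaussian matrix $G$. In the Bartlett decomposition $G=\tilde GR+\mathbf 1b'$, the pair $(R,b)$ is independent of $\tilde G$. The event $\|R-I\|+|b|\le n^{-2}$ has probability at least $n^{-C}$.

On this event, each row moves by at most $n^{-3/2}$. Since $|\nabla\ln\psi|\le C\sqrt n$ on the ball of radius $2\sqrt n$, we get $\prod_i\psi(\tilde G_i)\le C\prod_i\psi(G_i)$. Hence
$$\mathbb E_0\prod_i\psi(\tilde y_i)\le n^C\Big(\int\sqrt{ff_{\theta^0}}\Big)^n\le n^C\exp\big(-n\|f-f_{\theta^0}\|_1^2/8\big).$$
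A union bound over $q$, over at most $n^q$ sets, and over the net concludes the proof. □

The second lemma uses a compactness argument of the kind introduced by Chen (1995). It also uses Proposition 3 of Wu and Yang (2020), which reads as follows. Let two distributions have at most $k$ atoms in a bounded interval, and convolve each with a centred Gaussian distribution, the two variances being bounded but possibly different. If the first $2k$ moments of the convolutions differ by at most $\delta$, then the $1$-Wasserstein distance between the two discrete distributions is $O(\delta^{1/(2k)})$.

**Lemma 4.** *There are $C$ and $\delta_0$, independent of $q$, such that every standardized $\theta$ with $K\le K_{\max}$, $\Sigma_\theta\succeq c_0I$ and $\|f_\theta-f_{\theta^0}\|_1\le\delta\le\delta_0$ is $C\delta$-matched.*

*Proof.* Both densities have the same Gaussian factor outside the span of $\mathbb R^s$ and the $m_k$, so we may take $q=s+K_{\max}$. If the lemma fails, there is a sequence $(\theta,\delta)$ with $\delta\to0$, no subsequence of which is $O(\delta)$-matched.

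Along a subsequence, $K$ is fixed, the $p_k$ and $\Sigma_\theta$ converge, and each $m_k$ either converges or escapes to infinity with a limiting direction. Escaping components have vanishing weight, since $p_k|m_k|^2\le1$. By the identifiability of finite Gaussian mixtures, $\Sigma_\theta$ and the mixing distribution converge to the true ones. Group the non-escaping components into sets $I_l$ according to their limits $\xi_l$, with $\xi_l=m_l^0$ for $l\le K_0$. Set $p_l^0=0$ for $l>K_0$.

Choose a unit vector $e$ such that the $e'\xi_l$ are distinct and $|e'm_k|\to\infty$ for escaping components. Such vectors contain a basis, so it suffices to obtain the required bounds along each such $e$. Let $\sigma^2=e'\Sigma_\theta e$, with limit $\sigma_0^2$, and write
$$F_l(v)=\sum_{k\in I_l}p_k\,\phi\big(v\,|\,e'(m_k-\xi_l),\sigma^2\big)-p_l^0\,\phi(v\,|\,0,\sigma_0^2)=\phi(v\,|\,0,\sigma_0^2)\,g_l(v).$$
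The difference of the projected densities is $\sum_lF_l(v-e'\xi_l)$ plus the escaping components. Its $L^1$ norm is at most $\delta$.

We have $g_l(v)=e^{\alpha v^2}\sum_{k\in I_l}c_ke^{\lambda_kv}-p_l^0$, where $\alpha\to0$ and $\lambda_k\to0$. With $D=d/dv$,
$$\prod_{k\in I_l}(D-2\alpha v-\lambda_k)^2\,Dg_l=0.$$
Let $G_l$ be the vector formed by $g_l$, $Dg_l$ and the successive images of $Dg_l$ under these factors, the final zero image excluded. It solves $DG_l=(N+\Delta(v))G_l$. Here $N$ is the nilpotent shift, and $\Delta(v)$ is diagonal with norm at most $2|\alpha v|+\max_k|\lambda_k|$.

Put $\eta=\sum_l|G_l(0)|$. Grönwall's inequality gives $|g_l(v)|\le\eta\exp(2|v|+|\alpha|v^2)$. So every fixed moment of every $F_l$ is $O(\eta)$. The escaping mass equals $-\sum_l\int F_l$, and is also $O(\eta)$.

We claim that $\eta=O(\delta)$. Otherwise $\delta/\eta\to0$ along a subsequence on which the vectors $G_l(0)/\eta$ converge. The limiting system is $DG=NG$, so the functions $g_l/\eta$ converge locally uniformly to polynomials, not all zero. The escaping components divided by $\eta$ tend to zero locally uniformly. Thus a nontrivial combination of the functions $\exp(v\,e'\xi_l/\sigma_0^2)$, with polynomial coefficients, vanishes identically. This is impossible, and the claim follows.

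The moments of order $0$ and $1$ of $F_l$ now give the first matching condition. For $l\le K_0$, the normalized mixture indexed by $I_l$ has its first $2K_{\max}$ moments within $O(\delta)$ of those of $\mathcal N(0,\sigma_0^2)$. The result of Wu and Yang gives $p_k|e'(m_k-m_l^0)|=O(\delta^\kappa)$ for $k\in I_l$. Every other component has $p_k=O(\delta)$, hence $p_k|m_k-m_1^0|=O(\delta^{1/2})$. The subsequence is therefore $O(\delta)$-matched, a contradiction. □

## C Partitioning Gaussian vectors into $K$ groups

The second moment method for random number partitioning goes back to Karmarkar *et al.* (1986). Costello (2009) and Turner *et al.* (2020) applied it to Gaussian vectors split into two groups, the latter in dimension $o(n)$. The following lemma uses the same method for $K$ groups and the Euclidean norm. Two partitions can now share some groups without being equal, which creates an additional case.

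**Lemma 5.** *Let $A$ be an $r\times n$ standard Gaussian matrix, with $\limsup r\ln n/n\le3\ln K/d$. W.h.p., some labelling with class sizes differing by at most one satisfies*
$$\|AE_z\|_F^2\le R^2:=\frac{dr}e\,K^{-2n/(dr)}\exp(n^{3/4}/r).$$

*Proof.* The hypothesis gives $R^2\le n^{1/3+o(1)}$. Fix balanced sizes $n_k$, and let $\mathcal Z$ be the set of labellings with these sizes, so that $|\mathcal Z|\ge K^n(n+1)^{-K}$. Let $B_z$ be the event in the statement, and put $X=\sum_{z\in\mathcal Z}\mathbf 1_{B_z}$. Since $\|AE_z\|_F^2\sim\chi^2_{dr}$,
$$P(B_z)\ge\frac{e^{-R^2/2}}{C\sqrt n}\Big(\frac{eR^2}{dr}\Big)^{dr/2},\qquad\text{so}\qquad\mathbb EX\ge\exp(n^{3/4}/3).$$
It suffices to prove that $\mathbb EX^2\le(1+o(1))(\mathbb EX)^2$. By symmetry, for a fixed $z$, this means
$$\sum_{z^*\in\mathcal Z}P(B_{z^*}|B_z)\le(1+o(1))\,\mathbb EX.\tag{11}$$

Let $(N_{kl})$ be the contingency table of $(z,z^*)$, and let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $E_z'E_{z^*}$. They are those of the matrix $(N_{kl}/\sqrt{n_kn_l})$, with one singular value $1$ removed. After rotations, the $j$th columns of $AE_z$ and $AE_{z^*}$ have coordinatewise correlation $\sigma_j$, independently over $j$.

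A bivariate Gaussian density with correlation $\sigma\in[0,1)$ is at most $(1-\sigma^2)^{-1/2}e^{\sigma(v^2+w^2)/2}$ times the product of its standard marginals at $(v,w)$. Hence
$$P(B_{z^*}|B_z)\le P(B_z)\,e^{\sigma_1R^2}\prod_j(1-\sigma_j^2)^{-r/2}.\tag{12}$$
Also, on $B_{z^*}$ each column lies in the ball of radius $R$ of $\mathbb R^r$, whose volume is at most $(2\pi eR^2/r)^{r/2}$. Bounding the conditional densities by their maxima gives
$$P(B_{z^*}|B_z)\le\prod_j\min\big\{1,\ K^{-n/d}e^{o(n)}(1-\sigma_j^2)^{-r/2}\big\}.\tag{13}$$
Let $h$ be the Hamming distance from $z^*$ to the nearest relabelling of $z$, and let $\varepsilon>0$ be a small constant.

**Case $\sigma_1\le1/2$.** Put
$$\chi^2=\sum_j\sigma_j^2=\sum_{k,l}\frac{(N_{kl}-n_kn_l/n)^2}{n_kn_l}.$$
For $z^*$ uniform in $\mathcal Z$, Hoeffding's inequality for hypergeometric variables gives $P(\sqrt n\chi>v)\le Ce^{-cv^2}$. By (12), these labellings contribute at most $\mathbb EX\cdot\mathbb E_{z^*}\exp(r\chi^2+R^2\chi)$ to (11). This is $(1+o(1))\mathbb EX$, because $r=o(n)$ and $R^2=o(\sqrt n)$.

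**Case $h\le n^{2/3}$.** There are at most $\exp(n^{2/3+o(1)})=o(\mathbb EX)$ such labellings.

**Case $n^{2/3}<h\le\varepsilon n$.** Here
$$\sum_j(1-\sigma_j^2)=\sum_{k,l}\frac{N_{kl}}{n_k}\Big(1-\frac{N_{kl}}{n_l}\Big)\ge\frac h{2n},$$
so $1-\sigma_d^2\ge cn^{-1/3}$. By (13) and the bound on $r$, each term of (11) is at most $K^{-n/(2d)}e^{o(n)}$. For small $\varepsilon$ there are at most $K^{n/(4d)}$ terms, so their sum tends to zero.

**Case $\sigma_1>1/2$ and $h>\varepsilon n$.** There are polynomially many tables. By compactness, it suffices to show that a sequence of tables with $KN/n\to D$ has an exponentially small contribution. The limit $D$ is doubly stochastic, and it is neither constant nor a permutation matrix.

The bipartite graph of its support has $b$ connected components, each with $k_i$ rows and $k_i$ columns. By the Perron–Frobenius theorem, the singular value $1$ of $D$ has multiplicity $b$. So $K-b$ of the $\sigma_j$ stay away from $1$, and (13) bounds each term by $K^{-n(K-b)/d}e^{o(n)}$.

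The number of labellings with the given table is $e^{n\mathcal E+o(n)}$, where
$$\mathcal E=-\frac1K\sum_{k,l}D_{kl}\ln D_{kl}\le\frac1K\sum_{i=1}^bk_i\ln k_i\le\frac{K-b}d\ln K.$$
The last inequality follows from the strict convexity of $k\ln k$ on $[1,K]$. It is strict unless all $k_i=1$, which is excluded, or $b=1$. When $b=1$, the first inequality is strict because $D$ is not constant. The contribution is thus exponentially small, and (11) is proved. □
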